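\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{One Label and Barely More Than Two Moments\\ Suffice for Optimal Robust Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
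For a Gaussian mixture in $\mathbb{R}^d$ with means of norm $\sqrt d$ and noise level $d^{1/4}$, \citet{zhai} learn an $\ell_\infty$-robust classifier from one label and $O(d)$ unlabeled points. Self-training is known to need only $O(\sqrt d)$ unlabeled points. We remove the Gaussian assumption and find the exact threshold. Let the noise have bounded covariance, arbitrarily dependent coordinates, and a bounded moment $\xi^2\log^\alpha(e+|\xi|)$ in each normalized coordinate. If $\alpha>1$, then for every radius $\epsilon\in(0,1)$, one label and
$(1+o(1))\artanh^2(\epsilon)\sqrt d/\log d$
unlabeled points suffice for a polynomial-time learner. No learner attains a smaller constant, even with Gaussian noise and all labels revealed. The exponent $\alpha=1$ is critical. For $0\le\alpha\le1$ the optimal sample size for linear classifiers is $\Theta(\sqrt d/\log^\alpha d)$, and the same holds for arbitrary classifiers at target risk $1/\log^2d$. The results extend to all noise levels from polylogarithmic to $o(\sqrt d)$.
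\end{abstract}

\section{Introduction}

A classifier can be accurate and still fail under small perturbations of its input. \citet{schmidt} showed that too little data is one possible cause. In their Gaussian mixture a single example gives high accuracy, but robustness against $\ell_\infty$ perturbations needs at least order $\sqrt d/\log d$ examples. \citet{zhai}, \citet{carmon} and \citet{uesato} proved that the extra examples may be unlabeled. The main theorem of \citet{zhai} uses order $d$ of them, and the other two papers use order $\sqrt d$.

These results do not identify the number of unlabeled points that is needed, or the properties of the noise that determine it. The extension to other noise distributions by \citet{deng} costs an extra logarithm for sub-Gaussian tails and an extra power of $d$ for polynomial tails. One might therefore expect heavy tails to make the problem much harder. We show that they cost nothing, even in the leading constant, until the noise has barely more than two moments. Beyond that point they cost at most one logarithm.

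Let $\sigma^2$ bound the covariance of the noise, and let $\kappa\sigma^2$ bound the part of each coordinate's variance that comes from very large values. Taking $\kappa=1$ imposes no tail condition. We make three contributions.
\begin{itemize}
\item Section~\ref{sec:upper} shows that one label and $O(\kappa\sigma^2+\sigma^2/\log(d/\sigma^2))$ unlabeled points suffice, for any $\epsilon<1$ and any dependence between the coordinates. When the first term is negligible, we obtain the leading constant $\artanh^2(\epsilon)/2$.
\item Section~\ref{sec:lower} shows that both terms and the constant are necessary, even if all points are labeled. This locates the tail condition at which the Gaussian threshold stops being valid.
\item Section~\ref{sec:alg} gives the algorithm. Its main step multiplies the pseudo-labeled observations, where earlier methods average them. Moments of a product factorize over the sample, so no normal approximation is needed.
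\end{itemize}

\section{Related works}

\paragraph{Sample complexity of robust learning}
The lower bound of \citet{schmidt} puts a Gaussian prior on the mean and attacks the posterior predictive distribution. \citet{bhagoji} compute the optimal risk for that prior by optimal transport. Our lower bounds follow their approach with non-Gaussian priors. \citet{dan} prove minimax rates of order $d/n$ for the excess robust risk in Gaussian models, whereas we work with $n\ll d$. In the PAC setting, \citet{attias} characterize the number of labels needed when unlabeled data is plentiful. \citet{montasser} and \citet{hanneke} give sample bounds linear in the VC dimension, which is of order $d$ for halfspaces.

\paragraph{Unlabeled data for robust generalization}
The closest works are \citet{zhai}, \citet{carmon}, \citet{uesato} and \citet{deng}. From the first we take the idea of finding a direction without labels and orienting it with one label. From the next two we take pseudo-labeling. At $\sigma\asymp d^{1/4}$, \citet{deng} use a constant number of labels and order $\sqrt d\log d$ unlabeled points for sub-Gaussian mixtures, under an additional condition on conditional means. If one-dimensional tails decay like $t^{-q}$, their bound is $d^{1/2+2/q}$ up to logarithms. They also allow a domain shift and class means that are not antipodal, which we do not consider.

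\paragraph{Clustering and multiplicative weights}
We analyze a semidefinite program through Grothendieck's inequality. This method is due to \citet{guedon}, and \citet{zhou} applies it to mixtures. Deleting the diagonal of the Gram matrix is a familiar device in high dimension \citep{ndaoud}. The products $\prod_i(1+\lambda x_i)$ are the weights of the Prod algorithm \citep{prod} and the wealth processes of \citet{waudby}, and they are related to the estimator of \citet{catoni}. Keeping a positive and a negative weight for each coordinate follows \citet{kivinen}. Capping the weights is in the spirit of the truncated likelihood ratios of \citet{ingster}.

\section{Main results}

\subsection{Notations and definitions}

Fix $\epsilon\in(0,1)$. Examples $(x,y)$ lie in $\mathbb{R}^d\times\{\pm1\}$. We write $\norm{\cdot}$ for the Euclidean norm and $f_w(x)=\sign(w^\top x)$, with $\sign(0)=1$.

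\begin{defn}
(Robust risk). The robust risk of a Borel classifier $f$ under a distribution $P$ is
\[\Risk_P(f)=\P_{(x,y)\sim P}\big[\exists x':\ \norm{x'-x}_\infty\le\epsilon,\ f(x')\ne y\big].\]
\end{defn}

\begin{defn}\label{def:class}
(Bounded-covariance model). Given $P$, put $z=yx$, $\theta=\E z$ and $\xi=z-\theta$. The class $\mathcal P(\sigma,\kappa)$ consists of all $P$ with
\[
\norm{\theta}^2\ge d,\qquad \Cov(\xi)\preceq\sigma^2\mathbf I_d,\qquad
\max_j\E\big[\xi_j^2\,\I(|\xi_j|>\sigma^{3/2})\big]\le\kappa\sigma^2 .
\]
\end{defn}

The noise need not be symmetric, independent across coordinates, or independent of $y$. Its law is unknown to the learner. For $\kappa=1$ the third condition follows from the second.

The parameters $\sigma$ and $\kappa$ may depend on $d$. Define
\[
R=\frac{d}{\sigma^2},\qquad L=\log R,\qquad n_G=\frac{\sigma^2\artanh^2(\epsilon)}{2L}.
\]
All limits are taken as $d\to\infty$, and we assume throughout that
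\begin{equation}\label{eq:regime}
R\to\infty,\qquad \sigma\ge L^6,\qquad 1/\sigma\le\kappa\le1 .
\end{equation}

In the \emph{$(\theta,s)$-Gaussian model}, $y$ is uniform and $z\sim\mathcal N(\theta,s^2\mathbf I_d)$ is independent of $y$. If $\norm\theta^2\ge d$ and $s\le\sigma$, this model lies in $\mathcal P(\sigma,1/\sigma)$ for large $d$.

\begin{defn}
(Sample complexity). For a class of distributions, $n^*(\beta)$ is the least $n$ for which some learner, given one labeled and $n$ unlabeled independent points, has robust risk at most $\beta$ with probability at least $0.99$ under every distribution in the class. We write $n^*_{\rm lin}(\beta)$ if the learner must output a linear classifier $\sign(w^\top x+w_0)$.
\end{defn}

\subsection{Robust generalization analysis}

\subsubsection{Known results for the Gaussian model}

The following statements concern the $(\theta,\sigma)$-Gaussian model with $\norm\theta^2=d$. They are quoted for comparison and are not used in our proofs.

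\begin{thm}\label{thm:zhai}
(Theorem 4 in \citet{zhai}). Suppose $\sigma=O(d^{1/4})$, $\epsilon\le1/2$ and $d$ is large. The top principal direction of $\Omega(d)$ unlabeled points, oriented by one labeled point, has robust risk at most $1\%$ with high probability.
\end{thm}

\begin{thm}\label{thm:carmon}
(Theorem 2 in \citet{carmon}, for one label). Suppose $\sigma=d^{1/4}$, $\epsilon<1/2$ and $\epsilon^2\sqrt d$ is large. Self-training with one labeled and $288\epsilon^2\sqrt d$ unlabeled points has expected robust risk at most $10^{-3}$.
\end{thm}

\subsubsection{Learning from the bounded-covariance model}\label{sec:upper}

\begin{thm}\label{thm:main}
Fix $\gamma>0$. There are $c,C>0$, depending only on $\epsilon$ and $\gamma$, such that the following holds. Let $P\in\mathcal P(\sigma,\kappa)$, and run the algorithm of Section~\ref{sec:alg} on \textbf{one labeled point} and $n\ge(1+\gamma)n_G$ \textbf{unlabeled points}. With probability at least
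\[1-C\kappa\sigma^2/n-o(1),\]
its output satisfies $\Risk_P(f_{\hat w})\le R^{-c}$. If $\xi$ is Gaussian, the risk bound improves to $\exp(-R^c/2)$. The $o(1)$ term is uniform in $P$ and $n$.
\end{thm}

Take $\sigma$ to be a constant multiple of $d^{1/4}$ and $\kappa=1/\sigma$. Theorem~\ref{thm:main} then covers the settings of Theorems~\ref{thm:zhai} and~\ref{thm:carmon} with $O(\sqrt d/\log d)$ unlabeled points, for all $\epsilon<1$. The range of $\epsilon$ cannot be enlarged. For $\theta\in\{\pm1\}^d$ and $\epsilon=1$, the adversary can make the two Gaussian classes identical.

\paragraph{Proof sketch}
For $\mu\in\mathbb{R}^d$ define the normalized robust margin
\[
\mar_\mu(w)=\frac{\ip w\mu-\epsilon\norm w_1}{\sigma\norm w},\qquad \mar_\mu(0)=-\infty .
\]
By Chebyshev's inequality, it is enough to make $\mar_\theta(\hat w)$ large. We first cluster $o(n_G)$ unlabeled points and use the label to obtain a vector $v$. The classifier $f_v$ is accurate, though it need not be robust.

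\begin{lem}\label{lem:pilot}
With probability $1-o(1)$, the vector $v$ satisfies $p:=\P[f_v(x)\ne y]\le4L^4/R$.
\end{lem}

Fix such a $v$. Let $\hat z=f_v(x)x$, $\mu=\E\hat z$ and $J=\{j:|\mu_j|>L^2\}$. If the coordinates in $J$ carry a constant share of $\norm\mu^2$, a thresholded average $w^{(1)}$ succeeds.

\begin{lem}\label{lem:spiky}
For each fixed $\eta>0$ there is $c>0$ such that, if $\norm{\mu_J}^2\ge\eta\norm\mu^2$, then $\mar_\mu(w^{(1)})\ge c\sqrt R/L$ with probability $1-o(1)$.
\end{lem}

The other case is the main one. Given $N$ pseudo-labeled points, the products $\prod_{i}(1\pm h\hat z_{ij}/N)$ have means close to $e^{\pm h\mu_j}$, whatever the noise is. Suppose they are nonnegative and we use their difference as the weight of coordinate $j$. Its expected contribution to $\ip w\mu-\epsilon\norm w_1$ is then at least about
\[2\mu_j\sinh(h\mu_j)-2\epsilon\cosh(h\mu_j).\]
The sum over $j$ is positive once $\tanh h>\epsilon$. To control $\norm w$, we cap the products a little below $R$. The cap preserves their means when $h^2\sigma^2/(2N)<L$, and this gives the threshold $n_G$. To keep the products nonnegative, we clip the observations. This creates a bias of order $\kappa\sigma^2/N$. Call the resulting vector $w^{(2)}$.

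\begin{lem}\label{lem:spread}
Let $b=\gamma/(6+6\gamma)$. There are $\eta,c,C>0$, depending only on $\epsilon$ and $\gamma$, such that, if $\norm{\mu_J}^2<\eta\norm\mu^2$, then $\mar_\mu(w^{(2)})\ge cR^{b/2}$ with probability at least $1-C\kappa\sigma^2/n-o(1)$.
\end{lem}

A small held-out sample chooses between the two vectors. Appendix~\ref{app:upper} gives the proofs.

\subsubsection{Lower bounds and the critical moment}\label{sec:lower}

\begin{thm}\label{thm:lower}
Fix $\gamma\in(0,1)$. Let $\hat f$ be the output of any learner, possibly randomized, that receives $n\ge1$ \textbf{labeled points}. There is $c>0$, depending only on $\epsilon$, such that the following hold for large $d$.
\begin{enumerate}
\item[(a)] If $n\le(1-\gamma)n_G$, then $\E\Risk_P(\hat f)\ge1/2-o(1)$ for some $(\theta,\sigma)$-Gaussian model $P$ with $\norm\theta^2=d$.
\item[(b)] If $n\le c\kappa\sigma^2$, then for some $P\in\mathcal P(\sigma,\kappa)$ we have $\Risk_P(\hat f)\ge c\min\{1,n_G/n\}$ with probability at least $1/4$.
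\item[(c)] If $n\le c\kappa\sigma^2$ and $\hat f$ is linear, then $\E\Risk_P(\hat f)\ge1/5$ for some $P\in\mathcal P(\sigma,\kappa)$.
\end{enumerate}
\end{thm}

In parts (b) and (c), many coordinates have mean zero but typically look as if their mean were large. The difference is made up by jumps so rare that most coordinates show none in the sample. The proof is in Appendix~\ref{app:lower}. Together, the two theorems determine the sample complexity.

\begin{cor}\label{cor:general}
Consider $\mathcal P(\sigma,\kappa)$ and a target risk with $R^{-o(1)}\le\beta\le0.01$.
\begin{enumerate}
\item[(i)] If $\kappa L\to0$, then $n^*(\beta)$ and $n^*_{\rm lin}(\beta)$ both equal $(1+o(1))n_G$.
\item[(ii)] For every $\kappa$, we have $n^*_{\rm lin}(\beta)=\Theta(\kappa\sigma^2+\sigma^2/L)$. If $\beta=o(1/L)$, then $n^*(\beta)$ has the same order.
\item[(iii)] If $\kappa L\to\infty$ and $\beta\to0$, then $n^*(\beta)/n_G\to\infty$.
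\end{enumerate}
\end{cor}

\begin{cor}\label{cor:moments}
Let $\sigma=d^{1/4}$. Fix $\alpha\ge0$ and a constant $K$ that is large enough in terms of $\alpha$. Replace the third condition of Definition~\ref{def:class} by
\[\max_j\E\big[\xi_j^2\log^\alpha(e+|\xi_j|/\sigma)\big]\le K\sigma^2 .\]
If $\alpha>1$, then for $d^{-o(1)}\le\beta\le0.01$,
\[n^*(\beta)=(1+o(1))\artanh^2(\epsilon)\frac{\sqrt d}{\log d}.\]
If $0\le\alpha\le1$, then $n^*_{\rm lin}(0.01)$ and $n^*(1/\log^2d)$ are both $\Theta(\sqrt d/\log^\alpha d)$.
\end{cor}

In particular, bounded moments of any order above two for $\xi_j/\sigma$ are enough to attain the Gaussian threshold.

\section{Algorithm}\label{sec:alg}

The algorithm knows $\epsilon$, $\gamma$ and the bound $\sigma$. It does not use $\kappa$. Set
\[
m=\lceil\sigma^2/L^2\rceil,\qquad N=n-2m,\qquad h=\sqrt{1+\gamma/2}\,\artanh\epsilon,
\]
\[
\lambda=h/N,\qquad T=1/(2\lambda),\qquad b=\gamma/(6+6\gamma),\qquad B=R^{1-b}.
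\]
Let $\clip$ denote projection onto $[-T,T]$. Split the unlabeled data into three parts of sizes $m$, $N$ and $m$.

\begin{enumerate}
\item \textbf{Cluster.} On the first part, set $G_{ik}=\ip{x_i}{x_k}$ for $i\ne k$ and $G_{ii}=0$. Let $\hat X$ maximize $\ip GX$ over positive semidefinite matrices with unit diagonal. Draw $\iota$ uniformly from $\{1,\dots,m\}$, and put $v_0=\frac1m\sum_i\hat X_{\iota i}x_i$.
\item \textbf{Orient.} Using the labeled point $(x^{\rm lab},y^{\rm lab})$, set $v=\sign(y^{\rm lab}v_0^\top x^{\rm lab})v_0$. Replace each $x_i$ in the other two parts by $\hat z_i=f_v(x_i)x_i$.
\item \textbf{Form two candidates.} On the second part, whose average is $\bar z$, set
\begin{align*}
w^{(1)}_j&=\sign(\bar z_j)\,(|\bar z_j|-L^2/4)_+,\\
w^{(2)}_j&=\min\Big\{B,\prod_{i=1}^N\big(1+\lambda\clip(\hat z_{ij})\big)\Big\}-\min\Big\{B,\prod_{i=1}^N\big(1-\lambda\clip(\hat z_{ij})\big)\Big\}.
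\end{align*}
\item \textbf{Select.} On the third part, give a candidate $w\ne0$ the score
$(\operatorname{median}_i\ip w{\hat z_i}-\epsilon\norm w_1)/(\sigma\norm w)$.
A zero candidate has score $-\infty$. Output a candidate $\hat w$ with the largest score.
\end{enumerate}

\paragraph{Remark}
The cost is one $m\times m$ semidefinite program and $O(m^2d+nd)$ arithmetic operations. The proof of Lemma~\ref{lem:pilot} only needs the program to be solved up to additive error $o(m^2d)$.

\section{Conclusion}

With one label, robust generalization begins at $\sigma^2\artanh^2(\epsilon)/(2\log(d/\sigma^2))$ unlabeled points. This threshold needs neither Gaussian noise nor independent coordinates. It holds when the far tails carry a share $o(1/L)$ of the variance bound, and it fails for vanishing risk when that share is $\omega(1/L)$.

Our results are asymptotic and keep $\epsilon$ fixed. One case is left open. If $\kappa L\to\infty$, the target risk is constant and nonlinear classifiers are allowed, we only know that the sample complexity lies between the orders $\sigma^2/L$ and $\kappa\sigma^2$.

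\appendix

\section{Background inequalities}

For a real $m\times m$ matrix $H$, let $\norm H_\square=\max_{s,t\in[-1,1]^m}s^\top Ht$. Grothendieck's inequality \citep[see][]{khot} implies
\begin{equation}\label{eq:groth}
|\ip HX|\le2\norm H_\square\qquad\text{for every }X\succeq0\text{ with unit diagonal.}
\end{equation}

Let $\xi^1,\dots,\xi^{m'}$ be independent copies of $\xi$, with $m'\le m$. Let $\chi_k$ be independent uniform signs, and let $\mathcal U\subset\mathbb{R}^d$ be bounded. Symmetrization and the contraction lemma \citep[Lemmas 26.2 and 26.9]{ssbd} give
\[
\E\sup_{u\in\mathcal U}\sum_k\big(|\ip u{\xi^k}|-\E|\ip u{\xi^k}|\big)\le2\E\sup_{u\in\mathcal U}\sum_k\chi_k\ip u{\xi^k}.
\]
Since $\E|\ip u\xi|\le\sigma\norm u$, it follows that
\begin{equation}\label{eq:contr}
\E\sup_{u\in\mathcal U}\sum_k|\ip u{\xi^k}|\le m\sigma\sup_{u\in\mathcal U}\norm u+2\E\sup_{u\in\mathcal U}\ip uS,
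\end{equation}
where $S=\sum_k\chi_k\xi^k$ satisfies $\E\norm S^2\le md\sigma^2$.

Finally, applying Cauchy--Schwarz in each direction shows that every square-integrable scalar variable $\zeta$ satisfies
\begin{equation}\label{eq:bessel}
\norm{\E[\zeta\xi]}^2\le\sigma^2\E\zeta^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

Here $c$ and $C$ are positive constants that depend only on $\epsilon$, $\gamma$ and $\eta$, and may change between lines. We take $d$ large. All $o(1)$ terms are uniform in $P$, $n$ and the coordinate indices. Since $m=o(n_G)$, we have $N=(1-o(1))n$. Using $(1+\gamma/2)/(1+\gamma)=1-3b$ and \eqref{eq:regime},
\begin{equation}\label{eq:params}
\tfrac12N\lambda^2\sigma^2=\frac{h^2\sigma^2}{2N}\le(1-3b+o(1))L,\qquad
\frac{\sigma^2}{N}+\frac{\sigma^2}T\le CL,\qquad \lambda\sigma^{3/2}=o(1).
\end{equation}

\subsection{The pseudo-labels}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
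Let $D=\norm\theta^2\ge d$. Write the points of the first part as $x_i=y_i(\theta+\xi^i)$, and let $\mathbf y=(y_i)_{i\le m}$. Define matrices $\Xi$ and $H$ with zero diagonal by
\[
\Xi_{ik}=\ip{\xi^i}{\xi^k},\qquad H_{ik}=\ip\theta{\xi^i}+\ip\theta{\xi^k}+\Xi_{ik}\qquad(i\ne k).
\]
For feasible $X$, the entrywise product $X\circ\mathbf y\mathbf y^\top$ is also feasible, and
\[\ip GX=D(\mathbf y^\top X\mathbf y-m)+\ip H{X\circ\mathbf y\mathbf y^\top}.\]
Comparing $\hat X$ with $\mathbf y\mathbf y^\top$ and using \eqref{eq:groth}, we get
\begin{equation}\label{eq:sdp}
D(m^2-\mathbf y^\top\hat X\mathbf y)\le3\norm H_\square .
\end{equation}

Let $\Gamma=\max_{s\in[-1,1]^m}\norm{\sum_is_i\xi^i}=\sup_{\norm u\le1}\sum_i|\ip u{\xi^i}|$. By \eqref{eq:contr} and $m\le d$, we have $\E\Gamma\le3\sigma\sqrt{md}$.

For $I\subset\{1,\dots,m\}$, let $\Xi^I$ agree with $\Xi$ on $I\times I^c$ and vanish elsewhere. Condition on $(\xi^i)_{i\in I}$, and apply \eqref{eq:contr} to $(\xi^k)_{k\notin I}$ with $\mathcal U=\{\sum_{i\in I}s_i\xi^i:|s_i|\le1\}$. This gives
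\[
\E\norm{\Xi^I}_\square\le m\sigma\E\Gamma+2\sum_{i\in I}\E|\ip{\xi^i}S|\le5m\sigma^2\sqrt{md}.
\]
The average of $\Xi^I$ over all $I$ is $\Xi/4$. Hence $\E\norm H_\square\le2m^2\sigma\sqrt D+20m\sigma^2\sqrt{md}$.

Put $s_i=y_\iota y_i\hat X_{\iota i}\in[-1,1]$ and $\omega=\frac1m\sum_is_i\le1$. By \eqref{eq:sdp} and $m\ge\sigma^2/L^2$,
\[
\E(1-\omega)=\E\Big[1-\frac{\mathbf y^\top\hat X\mathbf y}{m^2}\Big]\le\frac{6+60L}{\sqrt R}=o(1).
\]
We have $y_\iota v_0=\omega\theta+\frac1m\sum_is_i\xi^i$. Also $\E\frac1m\sum_i|\ip\theta{\xi^i}|\le\sigma\sqrt D=o(D)$ and $\E\Gamma/m\le3L\sqrt d$. By Markov's inequality, with probability $1-o(1)$,
\[\ip{y_\iota v_0}\theta\ge D/2,\qquad\norm{v_0}\le L^2\sqrt D.\]
On this event, Chebyshev's inequality shows that a fresh $z$ has $\ip{y_\iota v_0}z\le0$ with probability at most $4L^4\sigma^2/D\le4L^4/R$. Applied to the labeled point, this gives $v=y_\iota v_0$ with probability $1-o(1)$. Applied to a test point, it gives the bound on $p$.
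\end{proof}

From now on we condition on a vector $v$ with $p\le4L^4/R$. We have $\hat z=z\,(1-2\,\I(f_v(x)\ne y))$, so \eqref{eq:bessel} gives
\begin{equation}\label{eq:mu}
\norm{\mu-(1-2p)\theta}\le2\sigma\sqrt p .
\end{equation}
In particular $|\theta_j|\le(|\mu_j|+2\sigma\sqrt p)/(1-2p)$. Moreover $\E\hat z_j^2=\E z_j^2\le\sigma^2+\theta_j^2$. Since $pL^2\to0$ and $\sigma\ge L^6$, we obtain
\begin{equation}\label{eq:facts}
\norm\mu^2\ge(1-o(1))d,\qquad
\Var\hat z_j\le2\sigma^2+\frac{\mu_j^2}{100}\ \text{ for all }j,\qquad
|\theta_j|\le\frac\sigma L\ \text{ for }j\notin J.
\end{equation}
We write $M=L^2$ for the threshold that defines $J$.

\subsection{The thresholded average}

\begin{proof}[Proof of Lemma~\ref{lem:spiky}]
Write $w=w^{(1)}$, $\tau=M/4$ and $e=\bar z-\mu$. By \eqref{eq:params} and \eqref{eq:facts}, $\E e_j^2\le CL+\mu_j^2/N$. Since $|J|\le\norm{\mu_J}^2/M^2$, we get $\E\norm{e_J}^2=o(\norm{\mu_J}^2)$. So with probability $1-o(1)$,
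\[\norm{w_J-\mu_J}\le\tau\sqrt{|J|}+\norm{e_J}\le\norm{\mu_J}/2.\]
It follows that $\ip{w_J}{\mu_J}\ge\norm{\mu_J}^2/2$ and $\norm{w_J}_1\le\sqrt{|J|}\,\norm{w_J}\le2\norm{\mu_J}^2/M$.

Let $j\notin J$, and suppose that $\mu_jw_j-\epsilon|w_j|<0$. Then $w_j\ne0$ and $\sign(w_j)\mu_j<1$. Therefore
\[|w_j|\le|e_j|-(\tau-1)\le\frac{e_j^2}{4(\tau-1)}\le\frac{e_j^2}\tau.\]
The negative contributions from $J^c$ thus total at most $\sum_{j\notin J}(|\mu_j|+1)e_j^2/\tau$. The mean of this sum is at most $C(\norm\mu_1+d)/L\le C\norm\mu^2/L$. Hence, with probability $1-o(1)$,
\[\ip w\mu-\epsilon\norm w_1\ge\eta\norm\mu^2/4.\]
Finally, $\E\norm w^2\le\E\norm{\bar z}^2\le CL\norm\mu^2$. So $\norm w\le L\norm\mu$ with probability $1-o(1)$, and then $\mar_\mu(w)\ge\eta\norm\mu/(4L\sigma)\ge c\sqrt R/L$.
\end{proof}

\subsection{The capped products}

The next inequality lets us treat all mean vectors of a given norm at once.

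\begin{lem}\label{lem:hyp}
Let $0<\epsilon'<\tanh h$. There are $A_0>0$ and $\delta\in(0,1)$ such that, for all real $u$,
\[2u\sinh(hu)-2\epsilon'\cosh(hu)\ge A_0(u^2-1+\delta).\]
\end{lem}

\begin{proof}
Expand
\[
f(u):=u\sinh(hu)-\tanh(h)\cosh(hu)=\sum_{k\ge0}c_ku^{2k},\qquad c_k=\frac{h^{2k-1}(2k-h\tanh h)}{(2k)!}.
\]
The coefficients change sign once, from negative to positive, and their sum is $f(1)=0$. So every tail sum $\sum_{k>i}c_k$ with $i\ge0$ is positive. We have $f(u)=(u^2-1)Q(u^2)$, where $Q(s)=\sum_{i\ge0}s^i\sum_{k>i}c_k$ is positive and increasing on $[0,\infty)$. Hence $f(u)\ge Q(1)(u^2-1)$. The left side of the lemma is at least $2f(u)+2(\tanh h-\epsilon')$. Take $A_0=2Q(1)$ and $\delta=\min\{1/2,(\tanh h-\epsilon')/Q(1)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Set $\epsilon'=(\epsilon+\tanh h)/2$, take $A_0$ and $\delta$ from Lemma~\ref{lem:hyp}, and put
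\[\eta=\min\{(\epsilon'-\epsilon)/2,\ \delta/12\},\qquad\nu=\kappa\sigma^2/N.\]
We may assume $4h\nu\le\eta$ and $\nu\le1$, because otherwise the claim is empty for large $C$.

For a signed coordinate $a=(j,s)$ with $s=\pm1$, define
\[
\mu_a=s\mu_j,\quad t_a=s\clip(\hat z_j),\quad u_a=\E t_a,\quad W_a=\prod_{i=1}^N(1+\lambda t_{a,i}),\quad V_a=\min\{W_a,B\}.
\]
Here $t_{a,i}$ is the value of $t_a$ at the $i$th point. The vector $w=w^{(2)}$ has entries $V_{(j,1)}-V_{(j,-1)}$, and $0\le V_a\le B$. Therefore
\begin{equation}\label{eq:signed}
\ip w\mu-\epsilon\norm w_1\ge\sum_a(\mu_a-\epsilon)V_a,\qquad\norm w^2\le B\sum_aV_a .
\end{equation}
Let $\mathcal A=J^c\times\{\pm1\}$. Steps 1--3 treat $\mathcal A$, and Step 4 treats the other signed coordinates.

\medskip\noindent\emph{Step 1: the effect of clipping.}
For $j\notin J$, put $r_j=z_j-\clip(z_j)$. By \eqref{eq:params} and \eqref{eq:facts}, $T/2\ge\sigma^{3/2}\ge|\theta_j|$. So $|r_j|\le|\xi_j|\,\I(|\xi_j|>T/2)$, which gives
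\[\E r_j^2\le\kappa\sigma^2,\qquad\E|r_j|\le2\kappa\sigma^2/T=4h\nu.\]
Since $\hat z=\pm z$ and $\clip$ is odd,
\begin{equation}\label{eq:bias}
|u_a-\mu_a|\le\eta\quad\text{and}\quad|u_a|\le M+1\qquad(a\in\mathcal A).
\end{equation}

Clipping can increase the operator norm of a covariance matrix, so we bound most of the entries instead. Write $\clip(z_j)=\xi_j+r'_j$, where $r'_j=\theta_j-r_j$. Then $\E r_j'^2\le2\kappa\sigma^2+2\sigma^2/L^2\le3\sigma^2$ and $\E\clip(z_j)^2\le2\sigma^2$. For $j,k\notin J$,
\[
\E[\clip(z_j)\clip(z_k)]=\Psi_{jk}+\E[r'_jr'_k],\qquad\Psi_{jk}:=\E[\xi_j\clip(z_k)]+\E[r'_j\xi_k].
\]
Apply \eqref{eq:bessel} to each column of the first term of $\Psi$ and to each row of the second. This gives $\sum_{j,k}\Psi_{jk}^2\le10d\sigma^4$.

Call a pair $a=(j,s)$, $a'=(k,s')$ in $\mathcal A$ \emph{bad} if $|\Psi_{jk}|>\sigma^2/L^2$. The case $j=k$ is included. There are at most $40dL^4$ bad pairs. The product $t_at_{a'}=ss'\clip(z_j)\clip(z_k)$ does not depend on the pseudo-label. Since $(M+1)^2\le\sigma^2/L^2$, every pair that is not bad satisfies
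\begin{equation}\label{eq:cov}
|\Cov(t_a,t_{a'})|\le2\kappa\sigma^2+4\sigma^2/L^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the effect of the cap.}
For the analysis we lower the largest means. Let $M_0=(3/h)\log L$, and for $a\in\mathcal A$ put
\[\bar u_a=\min\{u_a,M_0\},\qquad t'_a=t_a-(u_a-\bar u_a).\]
Define $W'_a$ and $V'_a$ from $t'_a$ in the same way as $W_a$ and $V_a$. Since $\lambda M=o(1)$, we have $|\lambda t'_a|\le2/3$. Thus $0\le V'_a\le V_a$, with equality on the right if $u_a\le M_0$. We claim that
\begin{equation}\label{eq:mean}
\E W'_a=(1+o(1))e^{h\bar u_a},\qquad\E V'_a=(1+o(1))e^{h\bar u_a}.
\end{equation}
The first statement holds because $\E W'_a=(1+\lambda\bar u_a)^N$ and $N\lambda^2M^2=o(1)$.

For the second, let $a=(j,s)$ and $\zeta=\lambda t'_a$. Then
\[\E\zeta^2\le\lambda^2(\E z_j^2+\bar u_a^2)\le(1+o(1))\lambda^2\sigma^2.\]
Also $|t'_a|\le|\xi_j|+\sigma$. If $|\xi_j|\le\sigma^{3/2}$, then $|\zeta|\le2\lambda\sigma^{3/2}$. Otherwise $|\zeta|^3\le\zeta^2\le4\lambda^2\xi_j^2$. By \eqref{eq:params},
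\[N\E|\zeta|^3\le2\lambda\sigma^{3/2}N\E\zeta^2+4h^2\nu=o(L).\]

Let $\tilde\P$ be the probability measure with density $W'_a/\E W'_a$. Under $\tilde\P$ the $N$ points are still independent, and each is reweighted by $(1+\zeta)/(1+\lambda\bar u_a)$. For $|\zeta|\le2/3$ we have
\[(1+\zeta)\log(1+\zeta)\le\zeta+\zeta^2/2+|\zeta|^3,\qquad(1+\zeta)\log^2(1+\zeta)\le C\zeta^2.\]
Since $N\E\zeta=h\bar u_a\le3\log L$, \eqref{eq:params} gives
\[
\tilde\E\log W'_a\le(1+o(1))\big(3\log L+\tfrac12N\lambda^2\sigma^2+o(L)\big)\le(1-2b)L.
\]
The variance of $\log W'_a$ under $\tilde\P$ is at most $CN\E\zeta^2\le CL$. As $\log B=(1-b)L$, Chebyshev's inequality gives $\tilde\P[W'_a>B]\le C/L$. Now \eqref{eq:mean} follows from
\[\E W'_a\ge\E V'_a\ge\E W'_a\cdot\tilde\P[W'_a\le B].\]

\medskip\noindent\emph{Step 3: the sum over $\mathcal A$.}
Writing $(\cdot)_\pm$ for positive and negative parts, define
\[
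Y_\pm=\sum_{a\in\mathcal A}(u_a-\epsilon')_\pm V'_a,\qquad
\bar Y_\pm=\sum_{a\in\mathcal A}(u_a-\epsilon')_\pm e^{h\bar u_a},\qquad\Delta=\bar Y_+-\bar Y_-.
\]
Since $u_{(j,-1)}=-u_{(j,1)}$, we have $\Delta=\sum_{j\notin J}F(|u_{(j,1)}|)$, where
\[F(u)=(u-\epsilon')e^{h\min\{u,M_0\}}-(u+\epsilon')e^{-hu}.\]
For $0\le u\le M_0$, Lemma~\ref{lem:hyp} gives $F(u)\ge A_0(u^2-1+\delta)$. The same bound holds for $M_0<u\le M+1$, because there $F(u)\ge(u-1)L^3-C\ge A_0u^2$.

By the hypothesis of the lemma, \eqref{eq:facts} and \eqref{eq:bias},
\[\Big(\sum_{j\notin J}u_{(j,1)}^2\Big)^{1/2}\ge\sqrt{1-\eta}\,\norm\mu-\eta\sqrt d\ge(1-3\eta)\norm\mu.\]
Using $6\eta\le\delta/2$, we conclude that
\begin{equation}\label{eq:Delta}
\Delta\ge A_0\big((1-6\eta)\norm\mu^2-(1-\delta)d\big)\ge A_0\delta\norm\mu^2/3\ge cd .
\end{equation}
The function $(\epsilon'-u)_+e^{hu}$ is bounded, so $\bar Y_-\le Cd$. Hence $\bar Y_\pm\le C\Delta$.

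Next we bound the variances. For a pair that is not bad, independence of the points, \eqref{eq:cov} and \eqref{eq:mean} give
\begin{align*}
\E[V'_aV'_{a'}]&\le\E[W'_aW'_{a'}]=\big[(1+\lambda\bar u_a)(1+\lambda\bar u_{a'})+\lambda^2\Cov(t_a,t_{a'})\big]^N\\
&\le\E W'_a\,\E W'_{a'}\exp\big(2N\lambda^2|\Cov(t_a,t_{a'})|\big)\\
&\le\E W'_a\,\E W'_{a'}\exp(4h^2\nu+C/L)\le(1+C\nu+o(1))\,\E V'_a\,\E V'_{a'}.
\end{align*}
For a bad pair, $\E[V'_aV'_{a'}]\le B\,\E V'_a\le2BL^3$. The coefficients in $Y_\pm$ are nonnegative and at most $M+2$. So the bad pairs contribute at most $CdL^{11}B$ to $\Var Y_\pm$. This is $o(d^2)$ because $B\le dR^{-b}$. Altogether,
\[\E Y_\pm=(1+o(1))\bar Y_\pm,\qquad\Var Y_\pm\le(C\nu+o(1))\Delta^2.\]
By Chebyshev's inequality, $Y_+-Y_-\ge\Delta/2$ with probability at least $1-C\nu-o(1)$.

By \eqref{eq:bias}, $\mu_a-\epsilon-\eta\ge u_a-\epsilon'$ on $\mathcal A$. Also $V_a\ge V'_a$, with equality when $u_a<\epsilon'$. On the event just obtained, therefore,
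\begin{equation}\label{eq:bulk}
\sum_{a\in\mathcal A}(\mu_a-\epsilon-\eta)V_a\ge Y_+-Y_-\ge\Delta/2 .
\end{equation}

\medskip\noindent\emph{Step 4: the coordinates in $J$.}
We first check that clipping preserves the sign of the mean. Let $j\in J$ and $Z=\sign(\mu_j)\hat z_j$, so that $\E Z=|\mu_j|>M$.

Case 1: $|\mu_j|\le T/2$. Use $(x-t)_+\le x^2/(4t)$ with $t=T/2$, together with \eqref{eq:facts}. This gives
\[\E(Z-T)_+\le\frac{\Var Z}{2T}\le CL+\frac{|\mu_j|}4<|\mu_j|.\]
Hence $\E\clip(Z)\ge\E Z-\E(Z-T)_+>0$.

Case 2: $|\mu_j|>T/2$. Since $\sigma=o(T)$, Chebyshev's inequality and \eqref{eq:facts} give $\P[Z<|\mu_j|/2]\le0.05$. Hence $\E\clip(Z)\ge0.95\,T/4-0.05\,T>0$.

It follows that $\mu_a<-M$ implies $u_a<0$, and so $\E V_a\le(1+\lambda u_a)^N\le1$. The terms with $\mu_a>M$ in $\sum_{a\notin\mathcal A}(\mu_a-\epsilon-\eta)V_a$ are nonnegative. The negative part of this sum therefore has mean at most $2\norm{\mu_J}_1\le2\norm\mu^2/M$. By \eqref{eq:Delta} and Markov's inequality, it is at most $\Delta/4$ with probability $1-o(1)$.

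\medskip\noindent\emph{Step 5: the margin.}
Combine Step 4 with \eqref{eq:signed}, \eqref{eq:Delta} and \eqref{eq:bulk}. With probability at least $1-C\nu-o(1)$,
\[
\ip w\mu-\epsilon\norm w_1\ge\frac\Delta4+\eta\sum_aV_a\ge\Big(\eta\Delta\sum_aV_a\Big)^{1/2}\ge c\sqrt{d/B}\,\norm w=cR^{b/2}\sigma\norm w .
\]
The first inequality also shows that $w\ne0$. Since $\nu\le2\kappa\sigma^2/n$, the lemma follows.
\end{proof}

\subsection{Combining the lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ from Lemma~\ref{lem:spread}. By Lemmas~\ref{lem:pilot}--\ref{lem:spread}, with probability at least $1-C\kappa\sigma^2/n-o(1)$, some candidate $w$ has $\mar_\mu(w)\ge cR^{b/2}$. By \eqref{eq:mu},
\[(1-2p)\ip w\theta\ge\epsilon\norm w_1+(cR^{b/2}-2)\sigma\norm w>0.\]
Thus $\mar_\theta(w)\ge cR^{b/2}-2$.

For any fixed $w'\ne0$, Chebyshev's inequality gives
\[\P\big[|\ip{w'}{\hat z}-\ip{w'}\theta|>2\sigma\norm{w'}\big]\le p+1/4\le1/3.\]
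Given $v$, the third part of the sample is independent of the candidates, and $m\to\infty$. So with probability $1-o(1)$, the score of each nonzero candidate is within $2$ of its margin $\mar_\theta$. Then
\[\mar_\theta(\hat w)\ge cR^{b/2}-6\ge R^{b/3}.\]
A robust error requires $\ip{\hat w}z\le\epsilon\norm{\hat w}_1$, and hence $\ip{\hat w}\xi\le-R^{b/3}\sigma\norm{\hat w}$. This has probability at most $R^{-2b/3}$ in general, and at most $\exp(-R^{2b/3}/2)$ for Gaussian $\xi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In all constructions, $y$ is uniform and independent of $z$. The data is therefore equivalent to $z_1,\dots,z_n$, with entries $z_{ij}$. Write $\Risk_{\theta,s}$ for the robust risk in the $(\theta,s)$-Gaussian model. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We will apply the following lemma to posterior distributions.

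\begin{lem}\label{lem:transport}
Fix $A\ge1$ and $\epsilon_0\in(0,\epsilon)$, and let $s\in[\sigma/2,\sigma]$. Let $\theta$ have independent coordinates in $[-A,A]$, and let $k=|\{j:|\E\theta_j|>\epsilon_0\}|$. Then every fixed classifier $f$ satisfies
\[\E_\theta\Risk_{\theta,s}(f)\ge1/2-A\sqrt k/s-o(1),\]
where the $o(1)$ term is uniform in $f$ and the law of $\theta$.
\end{lem}

\begin{proof}
Let $z=\theta+sg$ with $g\sim\mathcal N(0,\mathbf I_d)$, and let $\epsilon_1=\epsilon-\epsilon_0$. Consider a coordinate with $|\E\theta_j|\le\epsilon_0$. Let $F_j$ be the distribution function of $z_j$, and put $z'_j=s\Phi^{-1}(F_j(z_j))$. Then $z'_j\sim\mathcal N(0,s^2)$.

For $|x|\le s^{3/2}$, set $t=(x-\E\theta_j)/s$, so that $|t|\le2\sqrt s$. On $[t-2A/s,\,t+2A/s]$ the density $\varphi$ equals $(1+o(1))\varphi(t)$. We have $F_j(x)=\E\Phi(t-(\theta_j-\E\theta_j)/s)$, and the first-order term of its Taylor expansion has mean zero. Since $|\varphi'(r)|=|r|\varphi(r)$, we obtain
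\[
|F_j(x)-\Phi(t)|\le12A^2s^{-3/2}\varphi(t)<\frac{\epsilon_1\varphi(t)}{2s}\le|\Phi(t\pm\epsilon_1/s)-\Phi(t)|.
\]
Consequently, $|z'_j-z_j|\le\epsilon_0+\epsilon_1=\epsilon$ whenever $|z_j|\le s^{3/2}$.

On the other $k$ coordinates set $z'_j=z_j$. Since $\log d=L+2\log\sigma=o(\sigma)$,
\[\P[\norm{z'-z}_\infty>\epsilon]\le2de^{-s/4}=o(1).\]
The coordinates of $z'$ are independent. On the $k$ unchanged coordinates, its law is a mixture of Gaussians whose means have norm at most $A\sqrt k$. So $z'$ is within total variation distance $A\sqrt k/s$ of $sg$. The adversary replaces $x=yz$ by $yz'$ when this is allowed. Hence
\[\E_\theta\Risk_{\theta,s}(f)\ge\tfrac12\P[f(sg)\ne1]+\tfrac12\P[f(-sg)\ne-1]-A\sqrt k/s-o(1).\]
By the symmetry of $g$, the first two terms sum to $1/2$.
\end{proof}

\begin{proof}[Proof of part (a)]
Draw $\theta$ uniformly from $\{\pm1\}^d$. Its coordinates are independent under the posterior, with means $\tanh(\sum_iz_{ij}/\sigma^2)$. Given $\theta$, the argument of $\tanh$ is $\mathcal N(t\theta_j,t)$, where $t=n/\sigma^2\le(1-\gamma)\artanh^2(\epsilon)/(2L)$.

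Choose $\epsilon_0<\epsilon$ such that $h_0=\artanh\epsilon_0$ satisfies $h_0^2=(1-\gamma/2)\artanh^2\epsilon$. Let $k$ count the posterior means that exceed $\epsilon_0$ in absolute value. Then
\[
\E k\le2d\exp\Big(-\frac{(h_0-t)^2}{2t}\Big)\le2e^{h_0}d\,R^{-(1-\gamma/2)/(1-\gamma)}=o(\sigma^2).
\]
Apply Lemma~\ref{lem:transport} conditionally on the data and the learner's randomness. The risk averaged over the prior is at least $1/2-o(1)$, so the same holds for some $\theta$.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
\emph{The construction.} Set
\[A=4/\epsilon,\qquad\pi=\epsilon^2/8,\qquad s=\sigma/\sqrt2,\qquad\rho=8A^2/(\kappa\sigma^2)=o(1).\]
Assume $n\le\kappa\sigma^2/(80A^2)$, so that $n\rho\le1/10$. Draw the $\theta_j$ independently, equal to $A$ with probability $\pi$ and to $0$ otherwise. Then $\E\theta_j=\epsilon/2$ and $\E\theta_j^2=2$. In particular, $\norm\theta^2\ge d$ with probability $1-o(1)$.

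For $q\in[0,1]$, to be chosen below, define $P_\theta$ by
\[z=\theta+sg+HU,\qquad U_j=(A-\theta_j)(1-e_j/\rho).\]
Here $g\sim\mathcal N(0,\mathbf I_d)$, $H\sim\mathrm{Bernoulli}(1-q)$ and $e_j\sim\mathrm{Bernoulli}(\rho)$ are all independent. Given $\theta$, the $U_j$ are independent and centered, with $\E U_j^2\le A^2/\rho=\kappa\sigma^2/8$. So $z$ has mean $\theta$ and a diagonal covariance bounded by $\sigma^2\mathbf I_d$. Moreover,
\[\xi_j^2\,\I(|\xi_j|>\sigma^{3/2})\le4U_j^2+4s^2g_j^2\,\I(2s|g_j|>\sigma^{3/2}).\]
The right side has mean at most $\kappa\sigma^2/2+\sigma^2e^{-\Omega(\sigma)}\le\kappa\sigma^2$. Thus $P_\theta\in\mathcal P(\sigma,\kappa)$ whenever $\norm\theta^2\ge d$.

\medskip\noindent\emph{The posterior.} Besides the data, condition on all $H_i$, and on the indicators $I_{ij}=e_{ij}\I(\theta_j=0)$ for the points with $H_i=1$. For those points,
\[z_{ij}=A+sg_{ij}-(A/\rho)I_{ij},\]
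so they carry no further information about $\theta$. Let $n_0$ be the number of points with $H_i=0$.

The coordinates of $\theta$ remain independent under the posterior. If some $I_{ij}=1$, then $\theta_j=0$. Otherwise the posterior odds of $\theta_j=A$ are
\[
\frac\pi{1-\pi}(1-\rho)^{-(n-n_0)}\Lambda_j,\qquad\log\Lambda_j=\frac A{s^2}\sum_{i:H_i=0}z_{ij}-\frac{n_0A^2}{2s^2}.
\]
So if $\log\Lambda_j\le0.2$, the posterior mean $\bar\theta_j$ satisfies
\begin{equation}\label{eq:post}
0\le\bar\theta_j\le\frac\epsilon2\cdot\frac87\cdot\frac{10}9\cdot e^{0.2}\le0.8\,\epsilon .
\end{equation}

\medskip\noindent\emph{Part (b).} Let $\bar n=\sigma^2/(1600A^2L)$ and $q=\min\{1,\bar n/n\}$. Since $\E n_0\le\bar n$ and $\bar n\to\infty$, we have $n_0\le2\bar n$ with probability $1-o(1)$. Given $\theta$ and such an $n_0$, the variable $\log\Lambda_j$ is $\mathcal N(\pm t/2,t)$ with $t=n_0A^2/s^2\le1/(400L)$. It exceeds $0.2$ with probability at most $e^{-2L}$.

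By \eqref{eq:post}, the expected number of posterior means above $0.8\epsilon$ is then at most $d/R^2=o(\sigma^2)$. Lemma~\ref{lem:transport} gives $\E\Risk_{\theta,s}(\hat f)\ge1/2-o(1)$. A risk is at most $1$, so $\Risk_{\theta,s}(\hat f)\ge1/4$ with probability at least $1/3-o(1)$. For some $\theta$ with $\norm\theta^2\ge d$, this event therefore has probability at least $1/4$. Finally, $\Risk_{P_\theta}\ge q\Risk_{\theta,s}$, and $\bar n/n_G$ depends only on $\epsilon$.

\medskip\noindent\emph{Part (c).} Take $q=0$. Then $\Lambda_j=1$, and \eqref{eq:post} holds for all $j$. Let $\hat f(x)=\sign(w^\top x+w_0)$. If $w=0$, the risk is $1/2$. Otherwise, under the posterior, a test point satisfies
\[\ip wz=\ip w{\bar\theta}+s\norm w(g_0+Z).\]
Here $g_0$ is standard normal, and $Z$ is centered and independent of $g_0$. The variables $\theta_j+U_j$ are independent, with variances at most $A^2+\sigma^2/8$. So $\E Z^2\le1/2$. As $|\Phi''|\le1/4$,
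\[\P[g_0+Z<0]=\E\Phi(-Z)\ge\frac12-\frac{\E Z^2}8\ge\frac7{16}.\]
On this event $\ip wz<\epsilon\norm w_1$. To classify both $(z,1)$ and $(-z,-1)$ robustly, we would need $\ip wz\pm w_0\ge\epsilon\norm w_1$ for both signs. So at least one of the two is a robust error, and the average risk is at least $7/32$. The event $\norm\theta^2<d$ has probability $o(1)$. Hence some $\theta$ with $\norm\theta^2\ge d$ has expected risk at least $1/5$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Since $\beta\ge R^{-o(1)}$, Theorem~\ref{thm:main} gives, for each fixed $\gamma$ and large $d$,
\[n^*(\beta)\le n^*_{\rm lin}(\beta)\le\big\lceil\max\{(1+\gamma)n_G,\ 200C\kappa\sigma^2\}\big\rceil.\]
For the lower bounds, reveal all labels and apply Theorem~\ref{thm:lower} with $n+1$ points. A successful learner has expected risk at most $0.02$. Part (a) therefore gives $n^*(\beta)\ge(1-o(1))n_G$. This proves (i).

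Part (c) gives $n^*_{\rm lin}(\beta)+1>c\kappa\sigma^2$. If $n+1\le c\kappa\sigma^2$, part (b) gives risk $\Omega(1/L)$ with probability at least $1/4$ for every learner. This proves (ii).

Suppose that $\kappa L\to\infty$ and that $n=O(n_G)$ along a subsequence. Then part (b) applies and gives risk $\Omega(1)$ with probability at least $1/4$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Here $L=\frac12\log d$, so $n_G=\artanh^2(\epsilon)\sqrt d/\log d$. The moment class is contained in $\mathcal P(\sigma,\kappa)$ with $\kappa=\min\{1,K(\frac12\log\sigma)^{-\alpha}\}$. The upper bounds follow from Corollary~\ref{cor:general}.

For the lower bounds, use the distributions of Appendix~\ref{app:lower} with $\kappa=(\log\sigma)^{-\alpha}$. We only need to check that they lie in the moment class. The function $\psi(u)=u^2\log^\alpha(e+u/\sigma)$ is increasing on $[0,\infty)$, so
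\[\psi(|\xi_j|)\le\psi(2\sigma|g_j|)+\psi(2|U_j|),\]
with $U_j=0$ for the Gaussian model. The first term has mean $C_\alpha\sigma^2$, where $C_\alpha$ depends only on $\alpha$. Since $2|U_j|\le\sigma^2$, the second has mean at most $\frac12\kappa\sigma^2\log^\alpha(e+\sigma)\le\sigma^2$ for large $d$. So any $K\ge C_\alpha+1$ suffices.
\end{proof}

\end{document}
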